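# Worst-case information loss of optimal quantizers under arbitrary quantized-output constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A $q$-ary input $X$ is sent over a channel with continuous output $Y$, and $Y$ is quantized to an $N$-level variable $Z$ whose distribution must lie in a given feasible set. We ask how much mutual information the optimal quantizer loses on the worst channel. For binary input, we determine this loss for every constraint within a factor $O((\log\log N)^2)$. We then compare it with the worst-case loss when the feasible output distribution must be selected before the channel is known. The ratio is $O(\log^2N)$ for every constraint, and we construct convex constraints and separable constraints for which it is $\Omega(\log^2N)$. With at most $K$ feasible distributions, the largest ratio is $\Theta(\min\{K,\log N\}^2)$. The ratio is bounded for concave constraints and, for each fixed $q\ge3$, for all constraints. In these two cases the worst-case loss has the order of the least feasible value of $\sum_i p_{z_i}^{(q+1)/(q-1)}$.

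## I. Introduction

Quantizers that maximize mutual information are used in receiver design and in the construction of polar codes. Without output constraints, both their structure and their worst-case performance are understood. For binary input, Kurkoski and Yagi [2] found the optimal quantizer by dynamic programming over intervals of the posterior. For a fixed input alphabet of size $q$, the worst-case loss with $N$ levels has order $N^{-2/(q-1)}$. The lower bound is due to Tal [3] and the upper bound to Kartowsky and Tal [4].

Nguyen and Nguyen [1] considered an arbitrary constraint on the distribution of the quantized output. They showed that, for binary input, any quantizer can be replaced by one with convex cells, the same output distribution and no less information. A. Xu [5] obtained the corresponding structure for squared error, with an explicit search over the orders of the cells. Approximation with prescribed weights had been studied earlier by C. Xu and Berger [6]. These structure theorems reduce the design to two choices: a feasible output distribution, and an order of the cells. They do not say how large a loss remains. The worst-case rates that we know of under output constraints concern Wasserstein distance and one particular constraint, that of equal weights [6]–[9].

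In this paper, we first construct binary-input channels on which every quantizer has a large loss. We prove that, for every constraint, this family contains a channel that is worst within a factor $O((\log\log N)^2)$ (Theorem 5). Second, we determine how much the worst-case loss can be reduced by adapting the feasible distribution to the channel. The largest possible factor has order $\log^2N$, and it is attained by the separable constraints considered in [1] (Theorems 6 and 7). Finally, we show that this factor is bounded for concave constraints and for every fixed non-binary input alphabet (Theorems 8 and 9). The binary alphabet of [1] is thus the only one for which the factor can grow with $N$.

## II. Problem Formulation

A channel $W$ consists of a distribution of $X\in\{x_1,\dots,x_q\}$ and conditional densities $\phi_1,\dots,\phi_q$ of $Y\in\mathbf R$. A quantizer $Q$ is a measurable map from $Y$ to $Z\in\{z_1,\dots,z_N\}$, where $N\ge3$. Its loss, in nats, is
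$$D(Q)=I(X;Y)-I(X;Z).$$
A constraint $C(p_Z)\le\gamma$ defines a feasible set $\mathcal P$ of output distributions, which we assume is nonempty. The constraint is *separable* if $C(p_Z)=\sum_i g_i(p_{z_i})$ for some functions $g_i$.

Since $Y$ has a density, every output distribution $p$ is realized by some quantizer. Let $D_W(p)$ be the infimum of $D(Q)$ over the quantizers with $p_Z=p$. We study
$$\Delta_q(\mathcal P)=\sup_W\inf_{p\in\mathcal P}D_W(p),\qquad \bar\Delta_q(\mathcal P)=\inf_{p\in\mathcal P}\sup_W D_W(p).$$
The first quantity is the worst-case loss of the optimal constrained quantizer. In the second, the cells may still depend on the channel but their probabilities may not. This is the situation when the code that carries $Z$ is fixed in advance. The *adaptivity gap* is
$$G_q(\mathcal P)=\bar\Delta_q(\mathcal P)/\Delta_q(\mathcal P)\ge1 .$$

## III. Preliminaries

### A. Notations and definitions

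1. $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A subscript $q$ allows the constants to depend on $q$.
2. $v_y$ is the posterior vector of $X$ given $Y=y$. For binary input, $v_y=[r_y,1-r_y]$.
3. The nonzero entries of a distribution $p$ are written $p_1\le\dots\le p_n$. We put $T_k=p_1+\dots+p_k$, and $s_p(t)=p_k$ for $T_{k-1}<t\le T_k$.
4. $\tau_j=2^{-j}$ and $L=\lceil2\log_2N\rceil$.

**Definition 1. Profile.** For $j\ge0$, let
$$F_j(p)=\int_0^{\tau_j}\min\{1,s_p(t)/\tau_j\}^2\,dt,\qquad F(p)=\sup_{j\ge0}F_j(p).$$

The number $F_j$ measures how finely the smallest cells can divide an event of probability $\tau_j$. We have $F_0=\sum_kp_k^3\ge N^{-2}$ and $F_j\le\tau_j$, so the supremum is attained at some $j\le L$.

The sets $E_j=\{k:\tau_j/4<T_k\le\tau_j/2\}$, $j\ge1$, partition the indices with $T_k\le1/4$. If $k\in E_j$, then $p_k\le\tau_j/2$, and $s_p\ge p_k$ on $(\tau_j/2,\tau_j)$. Hence
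$$p_k^2\le2\tau_jF_j(p)\quad(k\in E_j),\qquad \sum_{k\in E_j}p_k^3\le\tau_j^2F_j(p).\tag{1}$$

**Definition 2. Weighted profile.** A *weight vector* is $\ell=(\ell_1,\dots,\ell_L)$ with $\ell_j\ge0$ and $\sum_j\ell_j\le1$. Let
$$\Lambda_\ell(p)=F_0(p)+\sum_{j=1}^L\ell_j^2F_j(p),\qquad \Lambda(\mathcal P)=\sup_\ell\inf_{p\in\mathcal P}\Lambda_\ell(p).$$

**Definition 3. Interval quantizer.** Given a measurable score $t(y)\in[0,1]$, let $\theta$ be the quantile function of $t(Y)$, and let
$$U(y)=\Pr[t(Y)<t(y)]+\Pr[t(Y)=t(y),\,Y\le y].$$
Then $U=U(Y)$ is uniform on $(0,1)$ and $t(Y)=\theta(U)$ almost surely. An *interval quantizer* divides the range of $U$ into intervals, whose lengths are the output probabilities. We write $\nu=d\theta$ for the Stieltjes measure of $\theta$ on $(0,1)$. Its mass is at most $1$, and the oscillation of $\theta$ on an open interval $I$ is $\nu(I)$.

For binary input we always use $t(y)=\frac2\pi\arcsin\sqrt{r_y}$. Interval quantizers are then the convex cell quantizers of [1], with labels in any order and with ties in $r_y$ broken by $y$.

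### B. Loss of a quantizer in square-root coordinates

Let $\mathbf c_i=\mathbb E[v_Y\mid Z=z_i]$ be the centroid of a cell. As in [1], [10],
$$D(Q)=\sum_ip_{z_i}\,\mathbb E\big[\mathrm{KL}(v_Y\|\mathbf c_i)\mid Z=z_i\big].\tag{2}$$
We bound these terms in square-root coordinates. Such coordinates, or the equivalent angles, were used for channel degrading in [4], [11].

**Lemma 1.** Suppose that $\alpha_x\le v_Y(x)\le\beta_x$ for every input $x$, almost surely on the cell $z_i$. Then this cell contributes at most $p_{z_i}\sum_x(\sqrt{\beta_x}-\sqrt{\alpha_x})^2$ to (2). In particular, for binary input, an interval quantizer with open cells $I$ satisfies
$$D(Q)\le\frac{\pi^2}4\sum_I|I|\,\nu(I)^2.\tag{3}$$

*Proof.* KL divergence is at most $\chi^2$ divergence. The conditional expectation in (2) is therefore at most the sum, over the coordinates with nonzero mean, of variance divided by mean. A variable in $[\alpha,\beta]$ with mean $c>0$ has variance at most $(\beta-c)(c-\alpha)$ [12], and
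$$\frac{(\beta-c)(c-\alpha)}c=\alpha+\beta-c-\frac{\alpha\beta}c\le(\sqrt\beta-\sqrt\alpha)^2.$$
For binary input, $\sqrt{v_y}$ lies on the unit circle, and over a cell $I$ it stays in an arc of length $\frac\pi2\nu(I)$. A chord is no longer than its arc, which gives (3). ∎

## IV. Worst-Case Loss for Binary Input

### A. Constraints with one feasible distribution

We start with the case in which only the order of the cells can be chosen. Both lemmas are stated in the generality needed later. The first uses a covering argument of the kind that proves the Hardy–Littlewood maximal inequality.

**Lemma 2.** Fix $p$ and $\nu$, and let $a_1,\dots,a_n\ge0$. Suppose that for no $k$ does $(0,1)$ contain $\lceil T_k/(2p_k)\rceil$ disjoint open intervals of length $p_k$, each of $\nu$-measure greater than $a_k$. Then $(0,1)$ can be divided, up to endpoints, into open intervals $I_k$ with $|I_k|=p_k$ and $\nu(I_k)\le a_k$. The condition on an index $k$ always holds for $a_k=2p_k/T_k$.

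*Proof.* Place the cells from left to right. At position $u$, call an unused index $k$ *admissible* if $\nu((u,u+p_k))\le a_k$. Place the largest admissible index.

Suppose that the procedure stops early at position $u$, and let $k$ be the smallest unused index. For $i<k$, let $u_i$ be the position at which $i$ was placed, and put $u_k=u$. At each of these positions $k$ was unused and not admissible. Thus
$$(u_i,u_i+p_k)\subset(0,1),\qquad \nu((u_i,u_i+p_k))>a_k\qquad(i\le k).$$
Let $b_1$ be the least $u_i$, and let $b_{l+1}$ be the least $u_i\ge b_l+p_k$, for as long as one exists. This gives points $b_1,\dots,b_m$.

The intervals $[u_i,u_i+p_i)$, $i\le k$, are disjoint and have total length $T_k$. Since $p_i\le p_k$, each lies in some $[b_l,b_l+2p_k)$. Hence $m\ge T_k/(2p_k)$, and the disjoint intervals $(b_l,b_l+p_k)$ contradict the hypothesis.

The last assertion holds because $\nu$ has mass at most $1$. ∎

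**Lemma 3.** For every weight vector $\ell$ there is a symmetric channel $W_\ell$ with uniform binary input on which every quantizer satisfies
$$D(Q)\ge\Lambda_\ell(p_Z)/1728 .$$

*Proof.* Put $\mu_j=\tau_j$ for $1\le j\le L$, $\mu_{L+1}=\tau_L$, $\ell_{L+1}=0$ and $w_j=(\ell_j+\mu_j)/12$. Then $\sum\mu_j=1$ and $\sum3w_j\le1/2$. Choose non-overlapping intervals of lengths $3w_j$ in $[0,1/2]$, and let $B_j$ be their middle thirds.

Let $V$ be uniform on $B_j$ with probability $\mu_j$. Let $Y=\frac12\pm V$ with an independent fair sign, and set $r_y=y$. This defines $W_\ell$. By Pinsker's inequality, and because $V$ is a 1-Lipschitz function of $Y$,
$$D(Q)\ge2\,\mathbb E\operatorname{Var}(Y\mid Z)\ge2\,\mathbb E\operatorname{Var}(V\mid Z).$$
A measure on $\mathbf R$ with mass $x$ and density at most $\rho$ has second moment at least $x^3/(12\rho^2)$ about any point. The density of $V$ is at most $12$, so
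$$D(Q)\ge F_0(p_Z)/864.\tag{4}$$

Next, number the cells so that cell $i$ has probability $p_i$, and put $x_{ij}=\Pr[Z=z_i,V\in B_j]$. The sets $B_j$ and $B_{j'}$ are at distance at least $w_j+w_{j'}$. The law of total variance gives
$$\begin{aligned}
p_i\operatorname{Var}(V\mid Z=z_i)&\ge\sum_j\frac{w_j^2x_{ij}^3}{12\mu_j^2}+\frac1{p_i}\sum_{j<j'}x_{ij}x_{ij'}(w_j^2+w_{j'}^2)\\
&=\sum_jw_j^2x_{ij}\Big(\frac{x_{ij}^2}{12\mu_j^2}+1-\frac{x_{ij}}{p_i}\Big)\\
&\ge\frac1{12}\sum_jw_j^2x_{ij}\min\{1,p_i/\mu_j\}^2 .
\end{aligned}$$
The last step uses $\xi^2/12+1-\xi\ge1/12$ for $\xi=x_{ij}/p_i\in[0,1]$.

For fixed $j\le L$ we have $0\le x_{ij}\le p_i$ and $\sum_ix_{ij}=\tau_j$. The sum $\sum_ix_{ij}\min\{1,p_i/\tau_j\}^2$ is least when the smallest cells are filled first, and it then equals $F_j(p_Z)$. Therefore $D(Q)\ge\sum_j\ell_j^2F_j(p_Z)/864$. Averaging with (4) completes the proof. ∎

**Theorem 4.** For binary input and every $p$, $\sup_WD_W(p)\asymp F(p)$. Consequently, $\bar\Delta_2(\mathcal P)\asymp\inf_{p\in\mathcal P}F(p)$.

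*Proof.* The lower bound is Lemma 3 with $\ell$ a suitable coordinate vector.

For the upper bound, apply Lemma 2 with $a_k=2p_k/T_k$. If $T_k>1/4$, then $p_ka_k^2\le64p_k^3$. If $k\in E_j$, then $p_ka_k\le16F_j(p)$ by (1). Since $\sum_k\nu(I_k)\le1$,
$$\sum_kp_k\nu(I_k)^2\le64F_0(p)+16F(p).$$
Now use (3). ∎

### B. Arbitrary constraints

When many distributions are feasible, one channel must be hard for all of them. The next theorem shows that the channels $W_\ell$ are nearly the hardest possible. The main point is that a channel cannot be very hard at many scales $j$ simultaneously.

**Theorem 5.** For every feasible set $\mathcal P$,
$$\Lambda(\mathcal P)\lesssim\Delta_2(\mathcal P)\lesssim(\log\log N)^2\,\Lambda(\mathcal P).$$

*Proof.* The lower bound follows from Lemma 3. For the upper bound, fix a channel and its measure $\nu$. Put $\varepsilon=2\Lambda(\mathcal P)\ge N^{-2}$ and $\sigma_j=\sqrt{\varepsilon\tau_j}$.

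For $1\le j\le L$, a *$j$-family* consists of $m$ disjoint open subintervals of $(0,1)$ with a common length $s$, where
$$\sigma_j\le s\le\min\{4L\sigma_j,\tau_j\},\qquad m=\lceil\tau_j/(8s)\rceil .$$
Its *value* is $m$ times the least $\nu$-measure of its intervals. Let $\lambda_j$ be the supremum of these values, or $0$ if there is no $j$-family. Let $h$ be the least integer with $2^{h/2}\ge512L$, so that $h\lesssim\log\log N$.

**Step 1:** We show that $\sum_j\lambda_j\le2h$. Fix a residue class modulo $h$. For each $j$ in this class that has a $j$-family, choose one, with parameters $s_j,m_j$. Then
$$\frac1{32L}\sqrt{\tau_j/\varepsilon}\le m_j\le2\sqrt{\tau_j/\varepsilon}.$$
For two chosen families with indices $j$ and $j+ih$, $i\ge1$, the choice of $h$ gives
$$s_{j+ih}\le s_j,\qquad m_{j+ih}\le64L(512L)^{-i}m_j\le8^{-i}m_j.$$
An interval of the later family therefore meets at most two intervals of family $j$.

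From each family, delete the intervals that meet a later chosen family. The deleted fraction is at most $2\sum_{i\ge1}8^{-i}=2/7$. All remaining intervals are disjoint, so the values of the chosen families sum to at most $7/5$. Taking suprema and summing over the $h$ classes proves the claim.

**Step 2:** We choose the output distribution. By Step 1,
$$\ell_j=\frac{\lambda_j}{4h}+\frac1{2L}$$
defines a weight vector. Choose $p\in\mathcal P$ with $\Lambda_\ell(p)\le\varepsilon$. For $1\le j\le L$ we then have $F_j(p)\le4L^2\varepsilon$. By (1), $p_k\le\min\{4L\sigma_j,\tau_j\}$ for $k\in E_j$.

**Step 3:** We order the cells. Call $k$ *critical* if $k\in E_j$ for some $1\le j\le L$ and $p_k\ge\sigma_j$. Put $a_k=8\lambda_jp_k/\tau_j$ for such $k$, and $a_k=2p_k/T_k$ otherwise.

The hypothesis of Lemma 2 holds for critical $k$. Indeed, $T_k/(2p_k)\ge\tau_j/(8p_k)$, so a violation would give a $j$-family of value greater than $\lambda_j$. Take the intervals provided by Lemma 2, and divide $\sum_kp_k\nu(I_k)^2$ into three parts.

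- By (1), the critical indices contribute at most $64\sum_j\lambda_j^2F_j(p)\le1024h^2\varepsilon$.
- The indices with $T_k>1/4$ contribute at most $64F_0(p)\le64\varepsilon$.
- Any other index lies in some $E_j$ and satisfies $p_k^2\le\varepsilon\tau_j$. For $j>L$ this follows from $p_k\le\tau_j\le N^{-2}\le\varepsilon$. Hence $p_ka_k\le8\varepsilon$, and these indices contribute at most $8\varepsilon\sum_k\nu(I_k)\le8\varepsilon$.

By (3), $D_W(p)\lesssim h^2\varepsilon$, as required. ∎

### C. The largest adaptivity gap

For the largest gap we obtain matching bounds, with no $\log\log N$ factor.

**Theorem 6.** Every feasible set satisfies $G_2(\mathcal P)\lesssim\min\{|\mathcal P|,\log N\}^2$.

*Proof.* For each $p\in\mathcal P$, choose an index that maximizes $F_j(p)$ over $1\le j\le L$. Let $S$ be the set of chosen indices, so that $|S|\le\min\{|\mathcal P|,L\}$. Put $\ell_j=1/|S|$ on $S$ and $\ell_j=0$ elsewhere. Then $\Lambda_\ell(p)\ge F(p)/|S|^2$ for every $p\in\mathcal P$. Apply Lemma 3 and Theorem 4. ∎

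**Theorem 7.** For all $N\ge3$ and $K\ge1$, there is a set $\mathcal P$ of at most $K$ distributions such that both $\mathcal P$ and its convex hull satisfy
$$G_2\gtrsim\min\{K,\log N\}^2.$$
The same bound is attained by a separable constraint with at most $K$ feasible distributions.

*Proof.* Let $J=\min\{K,\lfloor(\log_2N-1)/6\rfloor\}$. Since $G_2\ge1$, a single distribution suffices when $J<4$. Assume $J\ge4$, and put
$$A=2^J\ge J^2,\qquad\varepsilon=A^{-8},\qquad m_j=2^jA,\qquad s_j=\varepsilon m_j\qquad(0\le j<J).$$
Note that $A\le m_j\le A^2/2$. We construct $J$ distributions. Each of them loses $\Omega(\varepsilon)$ on some channel, yet on every channel one of them loses only $O(\varepsilon/J^2)$.

**Step 1:** We define the distributions. Given $j$ and $\nu$, divide $[0,1)$ into half-open intervals as follows. "Heaviest" refers to $\nu$, with ties broken arbitrarily.

1. Start with $A^6$ *coarse* intervals of length $\varepsilon A^2$.
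2. Split the $A^3$ heaviest of them into *middle* intervals of length $s_j$.
3. Split the $m_j$ heaviest middle intervals into intervals of length $s_j/A$.
4. Split the $m_j$ heaviest of these into intervals of length $\varepsilon/A$.

Call the cells produced in stages 3 and 4 *fine*. There are at most $m_jA+m_j^2\le2m_j^2$ fine cells, and their total length is $\varepsilon m_j^2$. There are at most $A^5/m_j+2m_j^2\le2A^4$ middle and fine cells together.

Next, halve as many of the remaining coarse cells as needed to reach exactly $N_0=A^6+2A^4\le N$ cells. At most $3A^4$ halvings are needed, and we still call the halves coarse. The resulting list of lengths depends on $j$ but not on $\nu$.

Let $p^{(j)}$ assign these lengths to the first $N_0$ labels, and zero to the other labels. Since $2JA^4\le N_0$, we can make the label sets $S_j$ of the middle and fine cells pairwise disjoint. Put $\mathcal P=\{p^{(0)},\dots,p^{(J-1)}\}$.

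**Step 2:** We show that $\Delta_2(\mathcal P)\lesssim\varepsilon/J^2$. Fix $\nu$. For a dyadic interval $I$ of length $s_j$, put
$$b(I)=Jm_j\nu(I)/4.$$
Let $I_j(u)$ be the dyadic interval of length $s_j$ that contains $u$. These intervals increase with $j$, and $m_{j+1}=2m_j$. Hence $b(I_{j+1}(u))\ge2b(I_j(u))$. Summing two geometric series gives, for $\nu$-almost every $u$,
$$\sum_{j}\min\{b(I_j(u)),\,1/b(I_j(u))\}\le4 .$$
Integrating against $\nu$, we obtain
$$\frac1J\sum_{j=0}^{J-1}\frac1{m_j}\sum_{|I|=s_j}\min\{b(I)^2,1\}\le1 .$$
So there is a $j$ for which
$$\sum_{|I|=s_j}\min\{b(I)^2,1\}\le m_j.\tag{5}$$

Use the partition of Step 1 for this $j$. By (5), at most $m_j$ dyadic intervals of length $s_j$ have $b(I)>1$. Every middle cell that survives stage 3 therefore has $b(I)\le1$. By (5) again,
$$\sum_{I\text{ middle}}|I|\,\nu(I)^2\le s_j\cdot\frac{16}{J^2m_j^2}\cdot m_j=\frac{16\varepsilon}{J^2}.$$
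A coarse cell has $\nu(I)\le A^{-3}$. An unsplit cell from stage 3 has $\nu(I)\le1/m_j$, and a cell from stage 4 has $\nu(I)\le1$. In all three cases $|I|\nu(I)\le\varepsilon/A$. These cells together contribute at most $\varepsilon/A\le\varepsilon/J^2$.

The claim follows from (3). It also holds for the convex hull, since enlarging the feasible set cannot increase $\Delta_2$.

**Step 3:** We show that $F(p)\ge\varepsilon/64$ for every convex combination $p=\sum_j\omega_jp^{(j)}$. Let $\omega_j$ be a largest coefficient, and put $\delta=(1-\omega_j)\varepsilon A^2$. Consider the first $N_0$ labels.

A label outside $S_j$ is coarse in distributions whose coefficients sum to at least $1/2$. Its probability is therefore at least $\varepsilon A^2/4\ge s_j/2$. A label in $S_j$ is coarse in all the other distributions. Its probability is $\omega_j$ times its probability under $p^{(j)}$, plus a number in $[\delta/2,\delta]$.

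If $\delta\ge\varepsilon$, all nonzero probabilities are at least $\varepsilon/2$. Definition 1 at the dyadic scale $\varepsilon/2$ gives $F(p)\ge\varepsilon/2$.

If $\delta<\varepsilon$, then $\omega_j\ge1/2$, so the middle labels of $p^{(j)}$ have probability at least $s_j/2$. Its fine labels have total probability at most $\varepsilon m_j^2+2m_j^2\delta\le3\varepsilon m_j^2$. Take the dyadic scale $\tau=8\varepsilon m_j^2\le1$. Then $s_p(t)\ge s_j/2$ for $t>\tau/2$, and
$$F(p)\ge\frac\tau2\Big(\frac{s_j}{2\tau}\Big)^2=\frac\varepsilon{64}.$$
By Theorem 4, $\bar\Delta_2\gtrsim\varepsilon$ both for $\mathcal P$ and for its convex hull. With Step 2, both gaps are $\gtrsim J^2$.

**Step 4:** We make the constraint separable. An output distribution can be changed by $\eta$ in total variation by relabeling an event of probability $\eta$. By Fano's inequality, $D_W(p)$ is therefore continuous in $p$, uniformly in $W$. A sufficiently small perturbation of the $p^{(j)}$ thus preserves $G_2(\mathcal P)\gtrsim J^2$.

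For each nonconstant sequence $j_1,\dots,j_N$, the equation $\sum_ip^{(j_i)}_{z_i}=1$ defines a proper affine subset of the product of the $J$ simplices. Choose a perturbation that avoids these finitely many subsets. Let $g_i$ equal $0$ on $\{p^{(j)}_{z_i}:0\le j<J\}$ and $1$ elsewhere. The constraint $\sum_ig_i(p_{z_i})\le1/2$ then admits exactly the perturbed distributions. ∎

## V. Discussions

### A. Concave constraints

Upper bounds on the output entropy, or on the mean cost of the output labels, have a concave function $C$. For such constraints the gap is bounded.

**Theorem 8.** If $\mathcal P=\{p:C(p)\le\gamma\}$ with $C$ concave, then
$$\Delta_2(\mathcal P)\asymp\bar\Delta_2(\mathcal P)\asymp\inf_{p\in\mathcal P}\sum_kp_k^3 .$$

*Proof.* The lower bound is (4). Given $p\in\mathcal P$, define
$$p'_k=T_k^3-T_{k-1}^3=p_k(T_k^2+T_kT_{k-1}+T_{k-1}^2),$$
and keep the zero entries. This sequence is nondecreasing and has partial sums $T'_k=T_k^3\le T_k$, so $p'$ majorizes $p$.

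A vector majorized by $p'$ is a convex combination of permutations of $p'$ [13]. By concavity, one of these permutations is feasible. Since $p'_k\le3T_k^2p_k$, Lemma 2 and (3) give, for every channel,
$$D_W(p')\le\pi^2\sum_k\frac{(p'_k)^3}{(T'_k)^2}\le27\pi^2\sum_kp_k^3 .$$
Permuting the labels does not change $D_W$, so this bounds $\bar\Delta_2(\mathcal P)$. ∎

### B. Non-binary input

For $q\ge3$ no assumption on the constraint is needed. The lower bound below uses Tal's channel and volume argument [3]. The upper bound sorts the posteriors along a Hilbert curve, as was done for equal weights in [9], [14]. A random rotation accommodates unequal weights.

**Theorem 9.** For $q\ge3$ and every feasible set $\mathcal P$,
$$\Delta_q(\mathcal P)\asymp_q\bar\Delta_q(\mathcal P)\asymp_q\inf_{p\in\mathcal P}\sum_kp_k^{(q+1)/(q-1)} .$$

*Proof.* Put $d=q-1\ge2$. For the lower bound, let $Y$ be uniform on $(0,1)$, and choose a Borel map $y\mapsto v_y$ such that $v_Y$ is uniform on the simplex. The first $d$ coordinates of $v_Y$ have density $d!$, so $\Pr[\|v_Y-\mathbf c\|_1\le\rho]\le(2\rho)^d$ for every $\mathbf c$. By (2) and Pinsker's inequality, every quantizer with output distribution $p$ satisfies
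$$D(Q)\ge\frac12\sum_k\int_0^{p_k}\frac{u^{2/d}}4\,du\ge\frac1{16}\sum_kp_k^{1+2/d}.$$

For the upper bound, fix any channel and any $p$. The Hilbert curve is a surjection $H:[0,1]\to[0,1]^d$ with $\|H(t)-H(t')\|_2\le2\sqrt{d+3}\,|t-t'|^{1/d}$ (see [9]). Composing it with spherical coordinates gives a $1/d$-Hölder surjection $\Gamma$ onto the nonnegative part of the unit sphere in $\mathbf R^q$. Use the measurable score $t(y)=\min\{t:\Gamma(t)=\sqrt{v_y}\}$ in Definition 3.

Join the ends of $[0,1]$ to form a circle, and add a unit atom to $\nu$ at the joint. The new measure $\nu'$ has mass at most $2$, and the oscillation of $\theta$ on an open arc $I$ is at most $\nu'(I)$. By Lemma 1, the cell $\{U\in I\}$ contributes $\lesssim_q|I|\,\nu'(I)^{2/d}$ to the loss.

Divide the circle into arcs $I_k$ of lengths $p_k$, and rotate this partition uniformly at random. Then $\mathbb E\,\nu'(I_k)\le2p_k$. Since $2/d\le1$, Jensen's inequality gives $\mathbb E\,D(Q)\lesssim_q\sum_kp_k^{1+2/d}$. Some rotation satisfies the same bound. ∎

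For fixed $q\ge3$, one channel is thus worst, within a constant factor, for all output distributions at once. For binary input, Lemma 3 with $\ell_j=1/L$ gives such a channel within a factor $O(\log^2N)$. No binary-input channel achieves a factor of smaller order, because that factor would bound every $G_2(\mathcal P)$, contrary to Theorem 7.

## VI. Conclusion

We determined the worst-case loss of the optimal constrained quantizer up to constants for every fixed non-binary input alphabet, and for binary input under concave constraints. For binary input under an arbitrary constraint, we determined it within a factor $O((\log\log N)^2)$, and we leave open whether this factor is needed in Theorem 5. The largest gain from adapting the feasible output distribution to a binary-input channel has order exactly $\log^2N$.
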